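# Robust Constraint Satisfaction in Data-Driven MPC at a Near-Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noise can be tolerated when hard constraints must be guaranteed for an unknown linear time-invariant plant from one noisy trajectory. The plant may be unstable and of unknown, even infinite, order. We assume that some controller, possibly nonlinear and based on the exact model, regulates it with time constant $T$ under decaying disturbances of size $\Delta$. We also assume that all past signals are bounded, and that the recorded input is persistently exciting of polynomial order with level $\sigma$. We construct a convex data-driven model predictive control (MPC) scheme which is recursively feasible, satisfies the constraints, and is practically exponentially stable. Up to logarithmic factors and absolute constants, it tolerates the noise level $\mu\sigma\Delta/\sqrt T$ whenever the plant's past can be completed to a rest-to-rest maneuver of duration $O(T)$ with constraint margin $\mu$. Longer maneuvers cost at most a further factor $\sqrt\Delta$. An example shows that no controller, adaptive or not, can improve on $\mu\sigma\Delta/\sqrt T$ by more than logarithmic factors in the worst case.

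## I. Introduction

Data-driven MPC replaces the prediction model by a Hankel matrix of measured data [2]–[5]. If the data are noisy, the constraints have to be tightened. Berberich, Köhler, Müller and Allgöwer [1] showed that a tightening which grows with the Hankel coefficients and the slack variable yields closed-loop constraint satisfaction. Their result requires a bound on the system order, controllability and observability constants computed from noise-free data, and noise that is sufficiently small in a plant-dependent sense. They also observe that the tolerable noise is very small. This raises the question of how much of this conservatism is unavoidable: *by what factor must the noise be reduced when an exact model is replaced by noisy data?*

Later work has relaxed the requirements of [1]. The scheme in [6] handles process disturbances and unstable plants. It assumes a known stabilizing feedback and leaves guaranteed bounds on two of its constants open. In [7], all ingredients are computed from noisy data, for measured states or for single-input single-output plants of known order. Near-optimal cost under constraints is obtained in [8] over a finite horizon, and set membership schemes for stable plants are given in [9], [10]. Lower bounds are known for worst-case identification [11], [12] and for the statistical risk of data-driven predictive control [13]. To our knowledge, none of these works relates the tolerable noise to that of the best model-based controller.

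In this paper, we answer the above question up to logarithmic factors. The only prior knowledge on the plant consists of two numbers $\Delta,T$ such that *some* controller tolerates disturbances of size $\Delta$ with time constant $T$ (Definition 3). This controller need not be known or linear. For bounded past signals and data with excitation level $\sigma$, we prove the following, where $\lesssim$ hides logarithms and absolute constants.

1. If the noise bound satisfies $\varepsilon\lesssim\sigma\Delta/\sqrt T$, then one semidefinite program yields an MPC scheme which, if initially feasible, remains feasible, satisfies general convex constraints, and is practically exponentially stable (Theorem 13).
2. The scheme is initially feasible if the true plant can complete a rest-to-rest maneuver of duration $O(T)$ with margin $\mu$, and $\varepsilon\lesssim\mu\sigma\Delta/\sqrt T$. For arbitrary durations, $\Delta$ is replaced by $\Delta^{3/2}$ (Theorem 15).
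3. The level $\mu\sigma\Delta/\sqrt T$ is worst-case optimal in all four parameters, among all controllers (Theorem 16).

Thus, the factor in question is $\sqrt T/\sigma$ for such maneuvers. It involves neither the order of the plant nor any conditioning constant. These results concern scaling: our absolute constants are not optimized and are too conservative for direct use.

Section II describes the setting and Section III the scheme. Closed-loop guarantees are proven in Section IV. Section V bounds the size of the tightening, Section VI contains the example behind the lower bound, and Section VII concludes.

## II. Setting

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball. A *signal* is a sequence $(x_t)_{t\in\mathbb Z}$ that vanishes for all sufficiently negative $t$. We identify it with the formal series $x(z)=\sum_t x_tz^t$, so that $z$ is the delay. Further, $\|x\|_2^2=\sum_t\|x_t\|^2$, and $x_{[a,b]}$ is a stacked window. A *filter* is a formal power series $F=\sum_{k\ge0}F_kz^k$, and $F^L=\sum_{k<L}F_kz^k$ is its truncation. For a record $x_0,\dots,x_{N-1}$, the Hankel matrix $H_L(x)$ has the columns $x_{[i,i+L-1]}$, $0\le i\le N-L$.

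**Definition 1.** A *plant* is a real $p\times m$ filter $G$ with $G_0=0$. A *trajectory* is a signal $w=(u,y)$ with $y=Gu$.

No stability or finite order is assumed. Direct feedthrough can be accommodated by delaying the output by one step. We set $q=m+p$ and consider constraints $w_t\in\mathbb W$, where $\mathbb W\subseteq\mathbb B\subset\mathbb R^q$ is closed and convex.

At time $t$, the controller measures $\tilde y_t$ and then commands $\tilde u_t$, where

$$\tilde w_t=(\tilde u_t,\tilde y_t)=w_t+e_t,\qquad \|e_t\|\le\varepsilon<1. \tag{1}$$

This covers the output noise of [1] as well as actuator disturbances. Offline, $N$ samples $\tilde w^d_k=w^d_k+e^d_k$ of a trajectory $w^d$ are available, with

$$\sum_{k=0}^{N-1}\|e_k^d\|^2\le N\varepsilon^2. \tag{2}$$

In particular, (2) holds if the offline noise obeys the pointwise bound in (1).

**Definition 2.** The input $\tilde u^d$ is *persistently exciting of order $K$ with level $\sigma$* if $H_K(\tilde u^d)H_K(\tilde u^d)^\top\succeq\sigma^2NI$.

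**Definition 3.** Let $\Delta\in(0,1]$ and let $T\ge1$ be an integer. A plant is *$(\Delta,T)$-solvable* if there are maps $\tilde u_t=\kappa_t(\tilde y_0,\dots,\tilde y_t)$ such that the closed loop, at rest for $t<0$, satisfies

$$\|e_t\|\le\Delta\exp(-t/T)\ \ \forall t\ge0\quad\Longrightarrow\quad\|w_t\|\le\exp(-t/T)\ \ \forall t\ge0. \tag{3}$$

The maps $\kappa_t$ are arbitrary and may depend on $G$. Every plant of finite order is solvable for some $\Delta$ and $T$, for instance by a deadbeat controller. Some prior knowledge of this kind is needed, since an unstable mode with a sufficiently small residue can be added to any plant without changing a finite record by more than $\varepsilon$.

## III. Robust data-driven MPC

The scheme consists of an online problem, which plans a nominal trajectory $\bar w$, and a feedback, which keeps the plant close to this plan, as in tube-based MPC [14]. Both use the parameters

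$$\ell=\ln\frac1\varepsilon,\quad \Gamma=\frac{4\big(1+\sqrt{2\ln 4T}\big)}{\Delta},\quad L=\lceil200\,T\ell^2\rceil,\quad K=\lceil24\,q\Gamma^2L^2\rceil. \tag{4}$$

### A. Proposed MPC scheme

Let $\mathcal H=H_L(\tilde w^d)/\sqrt N$. For $s=(s_0,\dots,s_{L-1})\in\mathbb R^{qL}$, define

$$\|s\|_A=\min\Big\{\sum_\nu\|c_\nu\|\ :\ s_k=\sum_\nu c_\nu\nu^k,\ \ 0\le k<L\Big\}, \tag{5}$$

where $\nu$ runs over the $8L$-th roots of unity and $c_\nu\in\mathbb C^q$. This is the gridded atomic norm of line spectral estimation [15].

Given a prediction horizon $L_p$ and the past plan $\bar w_{[t-L+1,t-1]}$, we solve

$$J_t=\min_{\bar w(t),\alpha,s}\ \sum_{k=0}^{L_p-1}(k+1)\|\bar w_k(t)\|^2 \tag{6a}$$

subject to

$$\bar w_{[-L+1,-1]}(t)=\bar w_{[t-L+1,t-1]},\qquad \bar w_{[L_p,L_p+L-1]}(t)=0, \tag{6b}$$

$$\bar w_{[k-L+1,k]}(t)=\mathcal H\alpha_k+s_k, \tag{6c}$$

$$\bar w_k(t)+9\Gamma\big(\varepsilon\sqrt L+\varepsilon\|\alpha_k\|+\|s_k\|_A\big)\mathbb B\subseteq\mathbb W, \tag{6d}$$

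for $0\le k\le L_p+L-1$. Problem (6) is convex, and it is a second-order cone program if $\mathbb W$ is a polytope. Tightening by the norms of $\alpha$ and of the slack is the idea of [1]. Here, the coefficients are the same at all prediction steps.

**Algorithm 4.** Set $\bar w_t=\tilde w_t$ for $-L<t<0$. At each time $t\ge0$:

1. Solve (6) and set $\bar w_t=\bar w_0^*(t)$.
2. Measure $\tilde y_t$ and apply the input $\tilde u_t$ that solves
$$\sum_{k=0}^{t}C_k\,(\tilde w_{t-k}-\bar w_{t-k})=0. \tag{7}$$

### B. Feedback design

The $m\times q$ filter $C$ is obtained from the data in three steps.

*Step 1: frequency-wise subspaces.* Let $Q$ be the orthogonal projector onto the common kernel of the first $L$ and the last $L$ block rows of $H_K(\tilde w^d)$. We call these the *edge rows*. Removing them suppresses leakage, in the spirit of transient elimination in frequency-domain identification [16].

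Let $Z_0,\dots,Z_{K-1}$ be the block rows of $H_K(\tilde w^d)Q/\sqrt N$. For $0\le j<K$, put

$$\omega_j=\exp(2\pi \mathrm i j/K),\qquad W_j=K^{-1/2}\sum_k\omega_j^kZ_k .$$

Let $U_j$ consist of the $m$ input rows of $W_j$, and let $\Omega=\{j:U_jU_j^*\succeq\frac{\sigma^2}{4}I\}$. For $j\in\Omega$, let $S_j$ be the orthogonal projector onto the $m$-dimensional range of $W_jU_j^\dagger$, and write $S_j^\perp=I-S_j$.

*Step 2: a semidefinite program.* For a $q\times q$ matrix $F$, the convex function

$$d_j(F)=\|S_j(F-I)S_j\|+\Gamma\|S_j^\perp FS_j\|+\|S_j^\perp FS_j^\perp\| \tag{8}$$

vanishes exactly if $F$ is a projection onto the range of $S_j$. With $\eta=10^{-6}$ and $\rho_1=\exp(1/(4T))$, let $X$ solve

$$\min_X\ \frac1K\sum_{j\in\Omega}\max\{d_j(X(\omega_j))-\eta,\,0\}\quad\text{s.t.}\quad\max_{|z|\le\rho_1}\|X(z)\|\le2\Gamma \tag{9}$$

over real $q\times q$ polynomials of degree less than $L$. By the bounded real lemma, this is a semidefinite program.

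*Step 3: rounding to a projection.* Using the binomial series, define

$$P=\tfrac12I+\big(X-\tfrac12I\big)\big(I-4(X-X^2)\big)^{-1/2}. \tag{10}$$

With $E=[I_m\ \ 0]^\top$, let $C$ be the power series solution of

$$C'(z)=C(z)P'(z),\qquad C_0=(P_0E)^\dagger P_0. \tag{11}$$

Formula (10) is the standard rounding of an almost idempotent, and (11) is a form of Kato's transport equation for projections [17, Ch. II].

## IV. Theoretical guarantees

### A. Assumptions

**Assumption 5.** The plant is $(\Delta,T)$-solvable.

**Assumption 6.** The data satisfy (2) and $\|w_k^d\|\le1$ for all $k<N$. The input $\tilde u^d$ is persistently exciting of order $K$ with level $\sigma\in(0,1]$.

**Assumption 7.** The online trajectory satisfies $\|w_t\|\le1$ for $t<0$, and

$$\Gamma\varepsilon\sqrt L\le10^{-8}\sigma. \tag{12}$$

These assumptions hold throughout Sections IV and V. They imply $\Gamma\ge10$, $\ell\ge20$ and $\Gamma^2L\le\varepsilon^{-2}$.

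Let $\rho_2=\exp(1/(40T\ell))$. If $F$ is analytic and bounded by $8\Gamma$ in $|z|<\rho\rho_2$, then Cauchy's estimate gives

$$\sum_{k\ge L}\|F_k\|\rho^k\le\frac{8\Gamma\rho_2^{-L}}{1-1/\rho_2}\le640\,\Gamma T\ell\,\varepsilon^5\le\varepsilon. \tag{13}$$

### B. From arbitrary controllers to linear ones

A linear feedback loop is described by a causal projection onto the set of trajectories, compare [18]. For energy gains, nonlinear controllers are known to offer no advantage [19], whereas for peak gains they can [20]. We show that the peak bound (3), for any controller, yields a linear loop with almost the same energy gain.

We use three known facts.

* If $\xi_k$ are independent uniform signs and $a_k$ are vectors, then $\Pr(\max_i\|\sum_{k\le i}\xi_ka_k\|\ge x)\le2\exp(-x^2/(2\sum_k\|a_k\|^2))$ [21, Thm. 3.5].
* Every nonzero closed shift-invariant subspace of $H^2(\mathbb C^q)$ has the form $MH^2(\mathbb C^{m'})$ with $M$ inner (Beurling–Lax theorem [22]).
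* Let $x^-$ denote the restriction of $x$ to $t<0$. If $M\in H^\infty$ satisfies $\|\varphi\|_2\le\Gamma\|(M\varphi)^-\|_2$ for all $\varphi$ with finite support in $t<0$, then $M$ has a left inverse in $H^\infty$ of norm at most $\Gamma$ (Toeplitz corona theorem [22], [23]).

**Proposition 8.** There is a real filter $\Pi$, analytic and bounded by $\Gamma$ in $|z|<\rho_1^2$, whose columns are trajectories and which satisfies $\Pi w=w$ for every trajectory $w$.

*Proof.* Let $\lambda=\exp(-1/(2T))$. Multiply all signals by $\lambda^{-t}$, and rescale plant and controller accordingly. Then (3) states that $\|e_t\|\le\Delta\lambda^t$ implies $\|w_t\|\le\lambda^t$, and it suffices to construct $\Pi$ on the unit disc. We first show that for every trajectory $v$ there is a trajectory $f$ with

$$f^-=v^-,\qquad\|f\|_2\le\Gamma\|v^-\|_2. \tag{14}$$

Assume that $\|v^-\|_2=1$ and $v_t=0$ for $t<-n$. Put $b=1+\sqrt{2\ln4T}$. For $k=0,\dots,T-1$, let $\chi_k=\xi_k$ if all samples of $\sum_{i<k}\chi_iz^{i}v^-$ have norm at most $b-1$, and let $\chi_k=0$ otherwise. The $\chi_k$ are martingale differences, and all samples of $\sum_{k}\chi_kz^kv^-$ have norm at most $b$.

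The numbers $\varsigma_t=\sum_{k<T}\|v^-_{t-k}\|^2$ are at most one and sum to $T$. Since $\exp(-x/\varsigma)\le\varsigma\exp(-x)$ for $x\ge1\ge\varsigma>0$, the probability that some $\chi_k$ vanishes is at most $\sum_t2\varsigma_t/(4T)=\frac12$. Hence $p_k:=\mathbb E\chi_k^2\ge\frac12$.

Run the closed loop with the disturbance

$$e=-a\sum_k\chi_kz^{n+k}v^-,\qquad a=\Delta\lambda^{n+T}/b.$$

It is admissible, so $\|w_t\|\le\lambda^t$. Moreover,

$$\tilde w=\Big(w-a\sum_k\chi_kz^{n+k}v\Big)+a\sum_k\chi_kz^{n+k}(v-v^-).$$

The first term is a trajectory at rest for $t<0$. Thus, the controller sees the same signals as in a loop whose disturbance is the second term. By causality, $\tilde w_t$ depends only on $\chi_0,\dots,\chi_{k-1}$ if $t<n+k$. For these $t$, we obtain

$$\mathbb E[\chi_kw_t]=-\mathbb E[\chi_ke_t]=ap_kv_{t-n-k}.$$

Therefore, $f^{(k)}=z^{-n-k}\,\mathbb E[\chi_kw]/(ap_k)$ is a trajectory with past $v^-$. Bessel's inequality for the orthogonal variables $\chi_k$ gives

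$$\sum_{k<T}a^2p_k\sum_{t\ge0}\|f_t^{(k)}\|^2\le\sum_{t\ge n}\mathbb E\|w_t\|^2\le2T\lambda^{2n}.$$

Hence, some $k$ satisfies $\|f^{(k)}\|_2^2\le1+4\lambda^{-2T}b^2/\Delta^2\le\Gamma^2$, which proves (14).

The complexified square-summable trajectories supported in $t\ge0$ form a closed shift-invariant subspace $MH^2(\mathbb C^{m'})$. Let $M_u$ denote the input rows of $M$. Since $M=\begin{bmatrix}I\\G\end{bmatrix}M_u$ has full column rank, $m'\le m$. By (14), the subspace contains trajectories with any prescribed $u_0$. Thus $m'=m$, and $M_u(0)$ is invertible.

Apply (14) to $v=M\varphi$, where $\varphi$ has finite support in $t<0$. Then $f=M\psi$ with $\|\psi\|_2=\|f\|_2$, and $\psi^-=\varphi$ because $M_u^{-1}$ is causal. So $\|\varphi\|_2\le\Gamma\|(M\varphi)^-\|_2$, and $M$ has a left inverse $M^+$ of norm at most $\Gamma$.

Every trajectory has the form $MM_u^{-1}u$. Hence $\Pi=MM^+$ has the required properties, and they persist when its coefficients are replaced by their real parts. ∎

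Note that $\Pi^2=\Pi$ and $\operatorname{im}\Pi(0)=\operatorname{im}E$. By continuity of the trace, $\Pi(z)$ has rank $m$ everywhere. Also, (13) applies to $\Pi$ with $\rho=\rho_1$.

### C. Information contained in the data

Let $B_j$ be the orthogonal projector onto $\operatorname{im}\Pi(\omega_j)$, and let $\theta_j=\|S_j-B_j\|$.

**Lemma 9.** At most $3qL$ indices lie outside $\Omega$, and

$$\frac1K\sum_{j\in\Omega}\theta_j^2\le\frac{64\,\varepsilon^2}{\sigma^2}. \tag{15}$$

*Proof.* Let $U=H_K(\tilde u^d)/\sqrt N$. Since $I-Q$ has rank at most $2qL$, at most $2qL$ eigenvalues of $UQU^\top$ are smaller than $\sigma^2$. Hence $UQU^\top\succeq\sigma^2(I-\Xi)$ for an orthogonal projector $\Xi$ with trace at most $2qL$. In the Fourier basis, the diagonal blocks of $UQU^\top$ are the matrices $U_jU_j^*$. If $j\notin\Omega$, then the $j$-th diagonal block of $\Xi$ has trace greater than $3/4$. This proves the first claim.

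Split $Z_k=Z_k^0+Z_k^e$ and $W_j=W_j^0+W_j^e$ into the parts due to $w^d$ and $e^d$. Then $\|Z_k^0\|_F\le1$ and $\|Z_k^e\|_F\le\varepsilon$. On the edge rows, $Z_k^0=-Z_k^e$. With $R=I-\Pi^L$, Parseval's identity gives

$$\sum_j\|R(\omega_j)W_j^0\|_F^2=\sum_{t=0}^{K-1}\Big\|\sum_{k<L}R_kZ^0_{(t-k)\bmod K}\Big\|_F^2 .$$

Each term with $t\ge L$ is at most $\varepsilon^2$, because the samples of $Rw^d=(\Pi-\Pi^L)w^d$ before time $N$ have norm at most $\varepsilon$. The terms with $t<L$ involve only edge rows, so their sum is at most $(2\Gamma)^2\cdot2L\varepsilon^2\le K\varepsilon^2$. Since

$$\|(I-B_j)W_j\|_F\le\|R(\omega_j)W_j^0\|_F+\varepsilon\|W_j^0\|_F+\|W_j^e\|_F,$$

we obtain $\sum_j\|(I-B_j)W_j\|_F^2\le16K\varepsilon^2$.

Every unit vector in the range of $S_j$ equals $W_jU_j^\dagger u$ with $\|u\|\le1$, and $\|U_j^\dagger\|\le2/\sigma$. As $S_j$ and $B_j$ have equal rank,

$$\theta_j=\|(I-B_j)S_j\|\le\tfrac2\sigma\|(I-B_j)W_j\|.$$

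This gives (15). ∎

Bound (15) holds only on average. At individual frequencies, the error $\theta_j$ may far exceed the robustness margin $1/\Gamma$. The following variant of the two-constants theorem [24] shows that such frequencies do no harm.

**Lemma 10.** Let $F$ be analytic with $\|F\|\le\Gamma\varepsilon^{-2k}$ in $|z|<\rho_1$. Suppose that $\|F\|\le\Gamma$ on the unit circle, except on a set of normalized measure at most $3/L$. Then $\|F\|\le2^k\Gamma$ in $|z|\le\rho_2$.

*Proof.* The function $\max\{0,\ln(\|F\|/\Gamma)\}$ is subharmonic. Its maximum $g(x)$ on the circle $|z|=\rho_1^x$ is therefore convex and nondecreasing for $x<1$, and $g\le2k\ell$.

Let $\tau=1/(10\ell)$, so that $\rho_1^\tau=\rho_2$. The Poisson kernel at radius $1/\rho_2$ is at most $120T\ell\le L/6$. Hence $g(-\tau)\le g(0)/2$. Convexity gives $g(0)\le g(-\tau)+2k\ell\tau$, and thus $g(0)\le4k\ell\tau$. Using convexity again,

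$$g(\tau)\le g(0)+2k\ell\tau\le0.6\,k\le k\ln2. \qquad ∎$$

### D. Properties of the feedback

**Proposition 11.** The filters $P$ and $C$ are well defined and analytic in $|z|<\rho_2$. Moreover, $C_0E=I$, so that (7) determines $\tilde u_t$ uniquely. There is a filter $\Phi$, analytic and bounded by $7\Gamma$ in $|z|<\rho_2$, such that $\Phi w=w$ for all trajectories $w$, and $\Phi x=0$ for all signals $x$ with $Cx=0$.

*Proof.* *(a) Most frequencies are good.* Fix $j\in\Omega$, and drop the index $j$ and the argument $\omega_j$. From $\Pi B=B$ and $B\Pi=\Pi$, we get

$$\|(I-\Pi)S\|\le2\Gamma\theta,\qquad\|S^\perp\Pi\|\le\Gamma\theta,$$

$$\|S^\perp\Pi S\|\le\|S^\perp B\|+\|S^\perp\Pi\|\,\|(I-B)S\|\le\theta+\Gamma\theta^2 .$$

Thus

$$d(\Pi)\le4\Gamma\theta+\Gamma^2\theta^2\le\eta/2+9\Gamma^2\theta^2/\eta .$$

The function $d$ is $2\Gamma$-Lipschitz, so $d(\Pi^L)\le d(\Pi)+\eta/2$ by (12) and (13). By (12) and (15), the objective in (9) is therefore at most

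$$\frac{576\,\Gamma^2\varepsilon^2}{\eta\sigma^2}\le\frac\eta L$$

at both $\Pi$ and $\Pi^L$. By (13), $\Pi^L$ is feasible, so the same bound holds at $X$.

Call $j$ *good* if $j\in\Omega$ and $d_j\le2\eta$ at both $X(\omega_j)$ and $\Pi(\omega_j)$. By Markov's inequality and Lemma 9, the fraction of indices that are not good is at most $3/L$.

On the unit circle, Cauchy's estimate gives $\|X'\|,\|\Pi'\|\le8\Gamma T$. Since $16\pi\Gamma^2T/K\le\eta$, we have $d_j(X(z)),d_j(\Pi(z))\le3\eta$ on the arc of length $2\pi/K$ centered at each good $\omega_j$.

*(b) Products on the good arcs.* On such an arc, use the operator norm induced by the vector norm $\|(S_j+\Gamma S_j^\perp)x\|$. By (8), each of $X(z)$ and $\Pi(z)$ is then within $3\eta$ of a projection onto $\operatorname{im}S_j$ of norm at most $\sqrt5$. Any two such projections satisfy $E_1E_2=E_2$. Hence the four functions

$$\frac X3,\qquad\frac\Pi3,\qquad\frac{\Pi X-X}{21\eta},\qquad\frac{X\Pi-\Pi}{21\eta} \tag{16}$$

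have induced norm at most one. Consequently, every product of $k$ of them has spectral norm at most $\Gamma$ on all good arcs. In $|z|<\rho_1$, each of the four functions has spectral norm at most $\Gamma^2/\eta\le\varepsilon^{-2}$. By Lemma 10, every such product is bounded by $2^k\Gamma$ in the whole disc $|z|\le\rho_2$.

*(c) An adapted norm at every point.* Following Rota and Strang [25], fix $|z|\le\rho_2$ and set

$$|x|=\sup2^{-k}\|F(z)x\|,$$

where the supremum runs over $k\ge0$ and all products $F$ of $k$ functions from (16). Then $\|x\|\le|x|\le\Gamma\|x\|$. In the induced operator norm,

$$|X|,|\Pi|\le6,\qquad|\Pi X-X|,\ |X\Pi-\Pi|\le42\eta .$$

The identity

$$X^2-X=X(X-\Pi X)+(X\Pi-\Pi)X+(\Pi X-X)$$

gives $|X-X^2|\le546\eta$. Thus, the series in (10) converges uniformly in $z$, and $|P-X|\le26\cdot546\eta$. Since $(2X-I)^2=I-4(X-X^2)$, we have $P^2=P$. The above bounds imply

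$$|P|\le6.1,\qquad|P\Pi-\Pi|\le0.1,\qquad|\Pi P-P|\le0.1 .$$

So $P$ is injective on $\operatorname{im}\Pi$, and $\Pi$ is injective on $\operatorname{im}P$. Hence $P(z)$ has rank $m$, $P_0E$ has full column rank, and $C_0E=I$.

*(d) The closed loop.* Let $A=I-\Pi+P\Pi$ and $\Phi=A^{-1}P$. Then $|\Phi|\le7$, so $\|\Phi\|\le7\Gamma$. From $A\Pi=P\Pi$ we get $\Phi\Pi=\Pi$, and hence $\Phi$ fixes all trajectories.

The solution $C$ of the linear equation (11) is analytic in $|z|<\rho_2$. Since $P'P=(I-P)P'$, the function $Y=C(I-P)$ solves $Y'=-YP'$ with $Y(0)=0$. Thus $C=CP$. Both $C$ and $P$ have rank $m$ over the field of formal Laurent series, so they have the same kernel. This kernel is annihilated by $\Phi$. ∎

The solution of $V'=P'V$, $V(0)=P_0E$, satisfies $CV=I$, because $PP'P=0$ and, as above, $PV=V$. Hence, an error $\zeta$ in solving (7) changes $w$ only by $\Phi V\zeta$, where $\Phi V$ is stable.

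### E. Constraint satisfaction and stability

The tightening in (6d) is governed by the norm

$$\beta(x)=\min\{\varepsilon\|\alpha\|+\|s\|_A\ :\ x=\mathcal H\alpha+s\},\qquad x\in\mathbb R^{qL}.$$

**Lemma 12.** If (6) is feasible at times $0,\dots,t$, then

$$\|w_t-\bar w_t\|\le9\Gamma\big(\varepsilon\sqrt L+\beta(\bar w_{[t-L+1,t]})\big). \tag{17}$$

*Proof.* For times up to $-L$, set $\bar w=\tilde w=w$ and $e=0$. All samples of $\bar w$ then have norm at most $2$. Up to time $t$, (7) reads $C(w+e-\bar w)=0$. By Proposition 11,

$$w=\Phi(\bar w-e). \tag{18}$$

Let $\Psi=I-\Phi^L$, which is bounded by $8\Gamma$ on the unit circle. By (13) and (18),

$$\|w_t-\bar w_t\|\le\|(\Psi\bar w)_t\|+7\Gamma\varepsilon\sqrt L+3\varepsilon .$$

Write $\bar w_{[t-L+1,t]}=\mathcal H\alpha+s$ and $\hat\Psi=[\Psi_{L-1}\ \cdots\ \Psi_0]$. Then $(\Psi\bar w)_t=\hat\Psi\mathcal H\alpha+\hat\Psi s$, and $\|\hat\Psi s\|\le8\Gamma\|s\|_A$ by (5).

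The columns of $\sqrt N\hat\Psi\mathcal H$ are samples of $(\Phi-\Phi^L)w^d+\Psi e^d$. Hence $\|\hat\Psi\mathcal H\|_F\le\varepsilon+8\Gamma\varepsilon$ by (2) and (13). Combining these bounds proves (17). ∎

**Theorem 13.** Suppose that Assumptions 5–7 hold and that (6) is feasible at $t=0$. Then, for every noise satisfying (1):

1. Problem (6) is feasible for all $t\ge0$.
2. The closed loop satisfies $w_t\in\mathbb W$ for all $t\ge0$.
3. The trajectory $w_t$ converges exponentially to the ball $9\Gamma\varepsilon\sqrt L\,\mathbb B$. If the online noise is eventually zero, it converges exponentially to zero.

*Proof.* The last window in (6c) is zero, and (6d) implies $9\Gamma\varepsilon\sqrt L\,\mathbb B\subseteq\mathbb W$. Hence the shifted solution, extended by $\bar w=0$, $\alpha=0$, $s=0$, is feasible at the next time. This proves the first claim. The second follows from (17) and (6d) with $k=0$.

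The shifted solution also gives

$$J_{t+1}\le J_t-\sum_{k=0}^{L_p-1}\|\bar w_k^*(t)\|^2\le(1-1/L_p)J_t .$$

Thus $\bar w_t\to0$ exponentially, and the third claim follows from (17) and (18). ∎

The first two claims do not depend on the cost (6a). It may be replaced by any tracking or economic objective, and it may change online.

## V. Size of the tightening

Theorem 13 is useful only if (6) is feasible for a large set of initial conditions. To establish this, we show that every window of a bounded trajectory is close to a small combination of the data. This is a quantitative counterpart of the lemma of Willems et al. [2], in which solvability takes the place of finite order.

**Lemma 14.** Let $w$ be a trajectory with $\|w_t\|\le1$ for all $t$, supported on an interval of $D$ time steps. Then every window $x$ of $w$ of length $L$ satisfies

$$\beta(x)\le190\,\frac\varepsilon\sigma\sqrt{\min\{D,\Gamma L\}}.$$

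*Proof.* Identify $r\in\mathbb R^{qL}$ with the row filter $r(z)=\sum_{k<L}r_{L-1-k}^\top z^k$. The dual norm of (5) is $\max_\nu\|r(\nu)\|$. By Parseval's identity, it is at least $\|r\|$, so $\beta(x)\le\|x\|$. By duality, $\beta(x)$ is the maximum of $r^\top x$ subject to

$$\|r^\top\mathcal H\|\le\varepsilon,\qquad\max_\nu\|r(\nu)\|\le1 .$$

Fix such an $r$. By Bernstein's inequality, $\|r(z)\|\le2$ on the unit circle.

Consider the cyclic convolution of $r$ with $Z_0,\dots,Z_{K-1}$. Its rows with index $t<L$ vanish, since they involve only edge rows. Every other row is a subvector of $r^\top\mathcal H$ multiplied by $Q$. Hence $\sum_j\|r(\omega_j)W_j\|^2\le K\varepsilon^2$. For $j\in\Omega$, we have $\|r(\omega_j)B_j\|\le\frac2\sigma\|r(\omega_j)W_j\|+2\theta_j$. Therefore, (15) gives

$$\frac1K\sum_{j\in\Omega}\|r(\omega_j)B_j\|^2\le\Big(\frac{18\varepsilon}\sigma\Big)^2. \tag{19}$$

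Let $v$ be any signal supported on at most $3\Gamma L$ consecutive steps, and put

$$\delta_v^2=\frac1K\sum_j\|(I-B_j)v(\omega_j)\|^2,\qquad f=rv,\qquad\bar f=\frac1K\sum_j|f(\omega_j)| .$$

The scalar signal $f$ is supported on at most $4\Gamma L\le K$ consecutive steps. By the inverse Fourier transform, $|f_t|\le\bar f$ for all $t$, and hence $|f(\omega_j)|\le4\Gamma L\bar f$. By Lemma 9, the indices outside $\Omega$ thus contribute at most $\bar f/2$ to $\bar f$. By (19), the remaining indices contribute at most $18\varepsilon\|v\|_2/\sigma+2\delta_v$. Since $f_t=r^\top v_{[t-L+1,t]}$, every window $x$ of $v$ satisfies

$$\beta(x)\le36\,\varepsilon\|v\|_2/\sigma+4\delta_v. \tag{20}$$

If $D\le\Gamma L$, we take $v=w$. Then $\delta_v=0$ and $\|v\|_2\le\sqrt D$, which proves the claim.

Otherwise, let $I_0$ be the time interval of the window, and let $I_i$ be $I_0$ enlarged by $iL$ steps on both sides. With $n=\lceil\Gamma\rceil$, let $\phi$ be the average of the indicator functions of $I_1,\dots,I_n$. Put $v=\Pi^L(\phi\cdot w)$, where the dot denotes pointwise multiplication. This signal is supported on at most $3\Gamma L$ steps, and $\delta_v\le\varepsilon\|\phi\cdot w\|_2\le2\varepsilon\sqrt{\Gamma L}$.

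The sequence $\phi$ has $2n$ jumps of height $1/n$, at least $L$ steps apart. The difference $v-\phi\cdot(\Pi^Lw)$ consists of one transient after each jump. These transients have disjoint supports and norm at most $2\Gamma\sqrt L/n$ each. Since $\Pi^Lw$ is pointwise within $\varepsilon$ of $w$, it follows that $\|v\|_2\le5\sqrt{\Gamma L}$.

On $I_0$, we have $v=\Pi^Lw$, so the windows of $v$ and $w$ differ by at most $\varepsilon\sqrt L$ in norm. The claim now follows from (20). ∎

We call $w^*$ a *maneuver with margin $\mu>0$ and duration $D$* if it is a trajectory of the true plant with the following properties:

* It agrees with the actual trajectory for $t<0$ and vanishes for $t\ge L_p$.
* It is supported on an interval of $D$ steps.
* It satisfies $w_t^*+\mu\mathbb B\subseteq\mathbb W$ for all $t\ge0$.

Thus, its future is a solution, with margin $\mu$, of the noise-free model-based MPC problem with a terminal equality constraint.

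**Theorem 15.** Suppose that Assumptions 5–7 hold and that there is a maneuver with duration $D$ and margin

$$\mu\ge1800\,\frac{\Gamma\varepsilon}\sigma\sqrt{\max\{L,\min\{D,\Gamma L\}\}}. \tag{21}$$

Then (6) is feasible at $t=0$, and all conclusions of Theorem 13 hold.

*Proof.* Take the measured past and the future of $w^*$ as a candidate. Each of its windows differs from the corresponding window of $w^*$ by at most $\varepsilon\sqrt L$ in norm. By Lemma 14, we can choose $\alpha_k,s_k$ such that the radius in (6d) is at most

$$9\Gamma\Big(2\varepsilon\sqrt L+190\,\frac\varepsilon\sigma\sqrt{\min\{D,\Gamma L\}}\Big)\le\mu. \qquad ∎$$

In particular, there is an absolute constant $c>0$ such that, for $\varepsilon\le1/3$ and $D\le200T$, both (12) and (21) follow from

$$\varepsilon\,\ln(1/\varepsilon)\,\sqrt{\ln4T}\ \le\ c\,\frac{\mu\sigma\Delta}{\sqrt T}. \tag{22}$$

For arbitrary $D$ and $L_p$, the same holds with $\Delta^{3/2}$ in place of $\Delta$ and $(\ln4T)^{3/4}$ in place of $\sqrt{\ln4T}$.

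## VI. Example: the noise level cannot be improved

We construct two plants that the data cannot distinguish, but which require opposite actions. As in lower bounds for worst-case identification [11], their difference is a filter that responds weakly to the experiment and strongly to one particular input.

Let $T\ge8$ be a power of two, let $\Delta,\mu,\sigma\in(0,\frac1{64}]$, and let $\mu\ge2^{-T}$. Choose a Golay pair [26], that is, vectors $h_0,\dots,h_{T-1}\in\{\pm1\}^2$ with $\sum_kh_k^\top h_{k+i}=0$ for all $i\ne0$. Put $b=15\Delta$ and $\delta=8b\mu$.

For $\iota\in\{-1,0,1\}$, the plant $G_\iota$ has inputs $u\in\mathbb R$, $v\in\mathbb R^2$ and scalar outputs $x,y$, with

$$x_{t+1}=2x_t+bu_t+\iota d_t,\qquad d_t=\frac{4\delta}T\sum_{k=0}^{T-1}h_k^\top v_{t-1-k},\qquad y_t=v^{(1)}_{t-T-1}.$$

The constraint set is

$$\mathbb W=\big\{|u|+|y|\le\tfrac18+2\mu,\ \ |x|\le\tfrac14,\ \ \|v\|_\infty\le\tfrac14\big\}\subseteq\tfrac12\mathbb B .$$

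**Theorem 16.** With these parameters, the following hold.

1. The plants $G_{\pm1}$ are $(\Delta,T)$-solvable.
2. They have a common past from which each admits a maneuver with margin $\mu$ and duration $2T+1$, for $L_p=T+1$. From this past, every controller violates the constraints for one of the two plants, even without online noise.
3. Let $\tilde w^d$ consist of the samples $0,\dots,N-1$ of any trajectory of $G_0$ which lies in $\mathbb W$ for $t<N$, has $v_t=0$ for $t<0$, and satisfies $\sum_{t<N}\|v_t\|^2\le8\sigma^2N$. If
$$\varepsilon\ge2000\,\mu\sigma\Delta/\sqrt T, \tag{23}$$
then, for each of $G_{\pm1}$, it is a record in the sense of (2) of a trajectory bounded by one for $t<N$.
4. For every $K$ and $N\ge300K^2$, there is such a record whose input is persistently exciting of order $K$ with level $\sigma$. It can be chosen such that, for both plants, the noise is pointwise at most $2000\,\mu\sigma\Delta\sqrt{\ln(8N)/T}$.

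*Proof.* *1)* Use the controller $\tilde v=0$, $\tilde u=-2\tilde x/b$, and let $\|e_t\|\le\Delta_t:=\Delta\exp(-t/T)$. Then $\|v_t\|\le\Delta_t$ and $|y_t|\le4\Delta_t$. Further, $|d_t|\le16\delta\Delta_t\le2b\Delta_t$. Hence $|x_{t+1}|\le(2+3b)\Delta_t\le4\Delta_{t+1}$ and $|u_t|\le(10/b+1)\Delta_t$. Altogether,

$$\|w_t\|\le(10/b+10)\Delta_t\le\exp(-t/T).$$

*2)* Let $v_{-1-k}=h_k/8$ for $0\le k<T$, and let all other past inputs be zero. By the Golay property, this past contributes $\delta$ to $d_0$ and nothing to any other $d_t$. Thus, both plants have the same outputs up to time $0$, with $x_0=0$. Moreover, $y_0=0$ and $|y_t|=\frac18$ for $1\le t\le T$. The single input $u_0=-8\iota\mu$ keeps $x$ at zero and gives the required maneuver.

Any controller chooses the same $u_0$ for both plants, so $|bu_0+\iota\delta|\ge\delta$ for one of them. Suppose that the constraints hold for this plant. Then $|u_t|\le2\mu$ for $1\le t\le T$, and $|u_t|\le\frac14$ afterwards. Also, $|d_t|\le2\delta t/T$ for $t\ge1$. Since $x$ is bounded and $x_0=0$, we have $\sum_{t\ge0}2^{-t}(bu_t+\iota d_t)=0$. Therefore,

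$$\delta\le\sum_{t\ge1}2^{-t}\big(b|u_t|+|d_t|\big)\le3b\mu+\frac{4\delta}T\le\frac78\delta,$$

which is a contradiction.

*3)* Keep the recorded inputs. For $0\le t<N$, replace $x_t$ by

$$x_t-\iota\sum_{i=t}^{N-1}2^{t-i-1}d_i,$$

and adjust $u_{-1}$ to produce the new value of $x_0$. This gives a trajectory of $G_\iota$. Since $|d_i|\le2\delta\le b/4$, no sample changes by more than $\frac14$, so the trajectory is bounded by one.

The change within the record has $\ell_2$-norm at most $\|d_{[0,N-1]}\|$. By the Golay property, $\|\sum_kh_kz^k\|^2=2T$ on the unit circle. Hence

$$\|d_{[0,N-1]}\|\le\frac{4\delta}T\sqrt{2T}\,\sqrt{8N}\,\sigma=1920\,\mu\sigma\Delta\sqrt{N/T}.$$

*4)* Draw all entries of $(u_t,v_t)$, $0\le t<N$, independently and uniformly from $\{\pm2\sigma\}$. Set $x_t=-\sum_{i=t}^{N-1}2^{t-i-1}bu_i$ and $u_{-1}=x_0/b$, and let all other past inputs be zero. This is a record as in 3).

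By Hoeffding's inequality and a union bound,

$$\max_{t<N}|d_t|\le16\,\delta\sigma\sqrt{\ln(8N)/T}$$

with probability at least $\frac34$. This bounds the noise constructed in 3) pointwise.

The Gram matrix of the input Hankel matrix of depth $K$, divided by $N$, has diagonal entries at least $2\sigma^2$. Each off-diagonal entry is a sum of uncorrelated zero-mean terms and has second moment at most $16\sigma^4/N$. By Markov's inequality, the off-diagonal part has squared Frobenius norm at most $288K^2\sigma^4/N\le\sigma^4$ with probability at least $\frac12$. Both events hold for some realization. ∎

Conditions (22) and (23) differ only by logarithmic factors and an absolute constant. Under (23), the constraints cannot be guaranteed even by a controller that knows both candidate plants and the entire past exactly. By part 3, a longer or differently designed experiment of the same power does not help under the noise model (2). By part 4, the bound persists up to a logarithm for pointwise bounded noise, the model used in [1].

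## VII. Conclusion

We presented a convex data-driven MPC scheme that guarantees constraint satisfaction for every $(\Delta,T)$-solvable plant, given bounded past signals, persistently exciting data, and the noise bound (12). It requires no order bound, no controllability or observability constants, and no known stabilizing controller. For rest-to-rest maneuvers on the time scale $T$, it tolerates the noise level $\mu\sigma\Delta/\sqrt T$ up to logarithmic factors, which is optimal in the worst case.

It remains open whether the additional factor $\sqrt\Delta$ for long maneuvers can be removed, for instance by adding online measurements to the Hankel matrix. A practical implementation would also require much smaller absolute constants and a lower excitation order than those in (4) and (12).

## References

[1] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Robust constraint satisfaction in data-driven MPC," in *Proc. IEEE Conf. Decision and Control*, 2020.

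[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[3] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *Proc. European Control Conf.*, 2019.

[4] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[5] J. Berberich and F. Allgöwer, "An overview of systems-theoretic guarantees in data-driven model predictive control," arXiv:2406.04130.

[6] C. Klöppelt, J. Berberich, F. Allgöwer, and M. A. Müller, "A novel constraint tightening approach for robust data-driven predictive control," arXiv:2203.07055.

[7] C. Wang and D. Angeli, "Tube-based robust data-driven predictive control for linear time-invariant systems," arXiv:2604.15252.

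[8] L. Furieri, B. Guo, A. Martin, and G. Ferrari-Trecate, "Near-optimal design of safe output feedback controllers from noisy data," arXiv:2105.10280.

[9] M. Tanaskovic, L. Fagiano, R. Smith, and M. Morari, "Adaptive receding horizon control for constrained MIMO systems," *Automatica*, vol. 50, 2014.

[10] E. Terzi, L. Fagiano, M. Farina, and R. Scattolini, "Learning-based predictive control for linear systems: A unitary approach," *Automatica*, vol. 108, 2019.

[11] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Systems & Control Letters*, vol. 20, 1993.

[12] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Automatic Control*, vol. 38, 1993.

[13] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limits of data-driven predictive control," arXiv:2611.15289.

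[14] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

[15] B. N. Bhaskar, G. Tang, and B. Recht, "Atomic norm denoising with applications to line spectral estimation," *IEEE Trans. Signal Processing*, vol. 61, 2013.

[16] R. Pintelon and J. Schoukens, *System Identification: A Frequency Domain Approach*, 2nd ed. Wiley, 2012.

[17] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[18] J. C. Doyle, T. T. Georgiou, and M. C. Smith, "The parallel projection operators of a nonlinear feedback system," *Systems & Control Letters*, vol. 20, 1993.

[19] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Systems & Control Letters*, vol. 6, 1986.

[20] A. A. Stoorvogel, "Nonlinear $\mathcal L_1$ optimal controllers for linear systems," *IEEE Trans. Automatic Control*, vol. 40, 1995.

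[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, 1994.

[22] N. K. Nikol'skii, *Treatise on the Shift Operator*. Springer, 1986.

[23] B. Sz.-Nagy and C. Foias, "On contractions similar to isometries and Toeplitz operators," *Ann. Acad. Sci. Fenn. Ser. A I Math.*, vol. 2, 1976.

[24] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[25] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indagationes Mathematicae*, vol. 22, 1960.

[26] M. J. E. Golay, "Complementary series," *IRE Trans. Information Theory*, vol. 7, 1961.
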